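# A SHORT PROOF OF THE ALIGNMENT THEOREM FOR HETEROGENEOUS REWARD GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chojecki proved that a group-normalized policy gradient, formed from independent episodes in different environment variants, is aligned with mean success for every shared policy exactly when the normalizer is the same for all mixed groups. We give a short proof of the full theorem. Writing each advantage as a sum of pairwise comparisons expresses the mean update as a weighted sum of success gradients. No episode's weight depends on its own success probability, so the weights can agree everywhere only by being constant. A binomial expansion shows that constant weights require equal normalizers. The argument needs no boundary limit, recurrence, or induction.

## 1. Introduction

The question is *whether episodes from different environments can share a reward normalization without reversing the direction of learning*. Group-relative policy optimization (GRPO) centers the rewards of $k$ episodes and divides them by their standard deviation [2]. For binary rewards, the divisor is a function $d_M$ of the number $M$ of successes. The main theorem of Chojecki [1, Theorem 4.4] covers every positive divisor of this form: the mean update is always aligned with the gradient of mean success if and only if $d_1=\dots=d_{k-1}$. In particular, standard-deviation normalization has this guarantee only for $k=2,3$.

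We prove this result (Theorem 3.1) from one identity (Lemma 2.1). The only earlier proof known to us is the original. It computes the episode weights $h_i$ through auxiliary coefficients $a_m$, each mixing two consecutive normalizers, and shows that unequal weights permit misalignment. It then derives a formula for $h_i-h_j$, sends success probabilities to $0$ and $1$ to isolate $a_{m+1}-a_m$, and solves the resulting recurrence for the normalizers by induction. We keep the idea of exploiting unequal weights, but dispense with the coefficients $a_m$ and those last three steps. Instead, we observe that if $h_1$ depends on the success probability $p_j$, then $h_1$ and $h_j$ are different functions, because $h_j$ does not depend on $p_j$. It is therefore enough to see that $h_1$ is nonconstant, which can be read off when all success probabilities coincide. Section 4 recovers the exact potential and checks a numerical example from [1]; the main proof uses neither.

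The theorem and the potential are due to Chojecki. The score identities and the leave-one-out baseline are standard [3, 4]. Zhou et al. use the pairwise form of group centering to identify the homogeneous update as a U-statistic [5]. Davis and Recht express the homogeneous weight as a Bernstein polynomial [6], and Bay and Yearick give the exact homogeneous GRPO update [7]. Our comparison of coefficients is the classical proof that the binomial family is complete [8]. The absence of $p_i$ from $h_i$ is already visible in the notation of [1]. Our contribution is to use this absence, as in separation of variables, to reduce the heterogeneous problem to the homogeneous one. These citations give credit only: everything needed is proved below.

## 2. The pairwise form of the update

We work under the hypotheses of [1, Theorem 4.3]. Let $k\ge2$, and let $\tau_i\sim P_{\theta,i}$, $1\le i\le k$, be independent episodes from prescribed variants, which need not be distinct. The parameter $\theta$ acts only through the shared policy. Each law has a finite support independent of $\theta$, on which it is positive and differentiable in $\theta$. A fixed verifier assigns the reward $R_i=R_i(\tau_i)\in\{0,1\}$. Write
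$$
p_i=\mathbb E R_i\in(0,1),\qquad J=\frac1k\sum_i p_i,\qquad S_i=\nabla_\theta\log P_{\theta,i}(\tau_i).
$$
Differentiating the finite sums $\sum_\tau P_{\theta,i}(\tau)=1$ and $\sum_\tau R_i(\tau)P_{\theta,i}(\tau)=p_i$ gives
$$
\mathbb E S_i=0,\qquad \mathbb E[R_iS_i]=\nabla p_i. \tag{2.1}
$$
Given positive normalizers $d_1,\dots,d_{k-1}$ and the count $M=\sum_iR_i$, the advantages and the update are
$$
A_i=\begin{cases}(R_i-M/k)/d_M,&0<M<k,\\ 0,&M\in\{0,k\},\end{cases}
\qquad \widehat g=\frac1k\sum_iA_iS_i.
$$

**Lemma 2.1** (Pairwise weights)**.** *For $i\ne j$, let $N_{ij}=\sum_{\ell\notin\{i,j\}}R_\ell$ and $W_{ij}=1/d_{1+N_{ij}}$. Then*
$$
\mathbb E\widehat g=\sum_i h_i\nabla p_i,\qquad h_i=\frac1{k^2}\sum_{j\ne i}\mathbb E W_{ij}. \tag{2.2}
$$
*For fixed normalizers, $h_i$ is a positive function of $p=(p_1,\dots,p_k)\in(0,1)^k$ alone, and it does not depend on $p_i$.*

*Proof.* We have $R_i-M/k=k^{-1}\sum_{j\ne i}(R_i-R_j)$, and $M=1+N_{ij}$ whenever $R_i\ne R_j$. Hence
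$$
A_i=\frac1k\sum_{j\ne i}(R_i-R_j)W_{ij}, \tag{2.3}
$$
with both sides zero when all rewards agree. Since $(R_j,W_{ij})$ is independent of $\tau_i$, (2.1) gives $\mathbb E[(R_i-R_j)W_{ij}S_i]=\mathbb E[W_{ij}]\nabla p_i$. Summing yields (2.2). Finally, $W_{ij}$ is positive, and its law is determined by the $p_\ell$ with $\ell\notin\{i,j\}$. □

## 3. Mean-success alignment

**Theorem 3.1** (Universal alignment; Chojecki)**.** *The following are equivalent.*

*(i) For all variants and shared policies as in Section 2, and at all $p\in(0,1)^k$, one has $\nabla J^{\mathsf T}\mathbb E\widehat g\ge0$.*

*(ii) The normalizers $d_1,\dots,d_{k-1}$ have a common value $d$.*

*Under (ii), $\mathbb E\widehat g=\frac{k-1}{kd}\nabla J$. The population standard deviation $d_m=\sqrt{m(k-m)}/k$ satisfies (ii) exactly for $k=2$ and $k=3$, where the mean update is $\nabla J$ and $\sqrt2\,\nabla J$, respectively. For every $k$, the unnormalized leave-one-out advantages $R_i-(k-1)^{-1}\sum_{j\ne i}R_j$ give mean update $\nabla J$.*

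*Proof.* Under (ii), every $W_{ij}$ equals $1/d$. Thus (2.2) reads $\mathbb E\widehat g=\frac{k-1}{kd}\nabla J$, which implies (i). Now suppose that the normalizers are not all equal.

*The weight $h_1$ is nonconstant.* When every $p_\ell$ equals $x/(1+x)$, with $x>0$, each $N_{1j}$ is binomial, so
$$
(1+x)^{k-2}\,h_1=\frac{k-1}{k^2}\sum_{m=0}^{k-2}\binom{k-2}{m}\frac{x^m}{d_{m+1}}. \tag{3.1}
$$
If $h_1$ were constant, comparing coefficients would make every $d_{m+1}$ equal to $(k-1)/(k^2h_1)$.

*Two weights differ somewhere.* Since $h_1$ is nonconstant on the cube $(0,1)^k$, some change of a single coordinate $p_j$ changes $h_1$. That change leaves $h_j$ fixed. Hence $h_1\ne h_j$ either before or after it. Call that point $p^*$, and renumber the episodes so that $0<h_1(p^*)<h_2(p^*)$.

*Unequal weights reverse the update.* Choose $\lambda$ with $h_1(p^*)/h_2(p^*)<\lambda<1$. Take $k$ one-step variants with observed labels, each offering one successful and one unsuccessful action. For a scalar $\theta$ near zero, let the policy choose the successful action with probabilities
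$$
p(\theta)=p^*+\theta\,(1,-\lambda,0,\dots,0).
$$
At $\theta=0$,
$$
J'=\frac{1-\lambda}{k}>0,\qquad \mathbb E\widehat g=h_1(p^*)-\lambda h_2(p^*)<0.
$$
So (i) fails, and the equivalence is proved.

For the population standard deviation, $k=2$ gives $d_1=1/2$ and $k=3$ gives $d_1=d_2=\sqrt2/3$, which yield the stated multipliers. For $k\ge4$, we have $k^2(d_2^2-d_1^2)=k-3>0$. The leave-one-out advantage is $k/(k-1)$ times (2.3) with $d=1$, so its mean update is $\nabla J$. □

To define the witnessing policy for all real $\theta$, replace $\theta$ by $\varepsilon\sin\theta$ with $\varepsilon>0$ small; the signs at zero are unchanged. The proof also applies verbatim on $I^k$ for any nonempty open interval $I\subset(0,1)$, since a polynomial is determined by its values on an interval. Unequal normalizers therefore permit misalignment even when all success probabilities are arbitrarily close to one prescribed value.

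As in [1], the conclusion concerns the first-order effect of the expected update for independent episodes with binary rewards. It makes no assertion about clipping, length weighting, or rates of convergence.

## 4. The potential and an exact computation

The pairwise weights also give the remaining assertions of [1, Theorem 4.3]. Put $M_{-i}=M-R_i$ and, for $0\le m\le k-1$,
$$
a_m=\frac{m}{kd_m}+\frac{k-1-m}{kd_{m+1}},
$$
omitting any term with zero numerator. For the population standard deviation, substitution gives $a_m=\sqrt{m/(k-m)}+\sqrt{(k-1-m)/(m+1)}$. Let $H(m)=\sum_{0\le r<m}a_r$ and $\Phi(p)=k^{-1}\mathbb E H(M)$.

**Corollary 4.1** (Count weights and potential; Chojecki)**.** *The weights satisfy $h_i=k^{-1}\mathbb E a_{M_{-i}}$. The function $\Phi$ is multiaffine, and $\mathbb E\widehat g=\nabla_\theta\Phi(p(\theta))$.*

*Proof.* If $M_{-i}=m$, then $W_{ij}=1/d_m$ for the $m$ successful episodes $j\ne i$, and $W_{ij}=1/d_{m+1}$ for the other $k-1-m$. Thus $\sum_{j\ne i}W_{ij}=ka_{M_{-i}}$, proving the first assertion. Taking expectations in $H(M)=H(M_{-i})+R_ia_{M_{-i}}$ gives
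$$
\Phi=k^{-1}\mathbb E H(M_{-i})+p_ih_i.
$$
So $\Phi$ is affine in $p_i$ with slope $h_i$. Apply the chain rule and (2.2). □

As a check, consider the fixed-quota example of [1, Table 2]. It uses standard-deviation normalization with $k=4$, $p=(0.1,0.1,0.1,0.5)$, and $p'=(0.09,0.09,0.09,-0.265)$, so that $J'=1/800$. Here $W_{ij}=2$ if the two rewards outside the pair differ, and $W_{ij}=4/\sqrt3$ otherwise. Its mean is $u=0.36+3.28/\sqrt3$ for pairs containing episode 4, and $v=1+2/\sqrt3$ for the other pairs. Formula (2.2) gives
$$
\mathbb E\widehat g=\frac{0.27\,(u+2v)-0.265\cdot3u}{16}=\frac{351-214\sqrt3}{16000}\approx-0.001228680,
$$
which agrees with the value reported there.
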